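\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}

\title{A Short Proof of Equilibrium Existence\\ in the Power Allocation Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Li and Morse that the power
allocation game on any network has a pure strategy Nash equilibrium, meaning
that no country has a profitable deviation in the partial order given by their
axioms. Each country in turn picks a best affordable set of adversaries not yet
picked, and matches their total powers exactly. The same proof covers complete
preferences that put survival first and add up positive weights for the goals
met. Three small examples show a gap in the original proof and mark the limits
of the theorem.
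\end{abstract}

\section{Introduction}

\subsection{Question}

Why should countries that divide their power among reserves, friends and
adversaries always have a stable way of doing so? Li and Morse \cite{LM}
introduced the power allocation game, and their main theorem is that it has a
pure strategy Nash equilibrium whatever the powers and the relations are. They
run a recursion over the adversary pairs, in which the two sides commit equal
amounts against each other, and analyze it by decomposing the power vector with
an incidence matrix. That argument overlooks that a country with no reserve can
still redirect its attacks, and the recursion need not return an equilibrium
(Example~1 below).

The closest later result is due to Zhang, Li and Mei \cite[Theorem~1]{ZLM}.
They treat integer allocations, and countries that put survival first and then
count the goals they meet. They too keep the allocation matrix symmetric, so a
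change in one row forces repairs in others. Their proof uses a three-case
adjustment operator, a lemma on its properties, two alternating procedures, and
a potential function for termination.\footnote{Existence is also treated in the
journal article \cite{LMsigned}, which we know only through the account in
\cite{ZLM}.}

We ask how much of this is needed once symmetry is dropped.

\subsection{Contributions}

The paper offers two things.
\begin{enumerate}
\item A proof in which each country's strategy is chosen once and never
revised, and one inequality disposes of all deviations. It needs no lemma and
no outside result. It holds for all nonnegative real powers and all relations,
under the partial order of \cite{LM} and under the weighted preferences defined
below, which include those of \cite{ZLM}.
\item Examples that fix the scope of the theorem. Under the partial order, one
cannot require an equilibrium to be comparable with all of its deviations. Nor
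does existence extend to every complete preference that obeys the axioms.
\end{enumerate}

The idea of seeking an equilibrium in which everyone survives and nobody aids a
friend comes from \cite{LM} and is also used in \cite{ZLM}. Attacking the
cheapest adversaries first appears in the adjustment operator of \cite{ZLM}.
Choosing in turn from what is left is the familiar rule of serial dictatorship.
What we add is to give every target a \emph{single} attacker, who matches the
target's \emph{whole} power. The cost of a target then stays fixed, so nothing
has to be repaired.

\section{The Networked International Environment}

We recall the model of \cite{LM}.

\subsection{Countries, Power and Relations}

The countries are labeled by $\mathbf{n}=\{1,\dots,n\}$. Country $i$ has a real
\emph{total power} $p_i\ge 0$, a set $\F_i$ of \emph{friends} and a set $\A_i$
of \emph{adversaries}. The sets $\{i\}$, $\F_i$, $\A_i$ are pairwise disjoint,
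and both relations are symmetric.

\subsection{Power Allocation Strategy}

A \emph{strategy matrix} is a nonnegative $n\times n$ matrix $U=[u_{ij}]$ with
$\sum_j u_{ij}=p_i$ for each $i$, and $u_{ij}=0$ unless
$j\in\{i\}\cup\F_i\cup\A_i$. Row $i$ is the strategy of country $i$, and
$u_{ii}$ is its \emph{reserve}.

\subsection{Support, Threat and State}

The \emph{support} of country $j$ and the \emph{threat} to it are
\[
\sigma_j(U)=u_{jj}+\sum_{k\in\F_j}u_{kj}+\sum_{k\in\A_j}u_{jk},
\]
\[
\tau_j(U)=\sum_{k\in\A_j}u_{kj}.
\]
Country $j$ is \emph{safe}, \emph{precarious} or \emph{unsafe} according as
$\sigma_j(U)$ is greater than, equal to or less than $\tau_j(U)$. It
\emph{survives} if it is not unsafe.

\subsection{Axioms of Choice}

By the \emph{goals met} by country $i$ under $U$ is meant the set
\begin{align*}
G_i(U)={}&\{j\in\{i\}\cup\F_i : j \text{ survives}\}\\
&\cup\{j\in\A_i : j \text{ is not safe}\}.
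\end{align*}
Thus a precarious country satisfies its friends and its adversaries at once.
Write $V\preccurlyeq_i U$ if $i$ finds $U$ at least as good as $V$, and
$V\prec_i U$ if it finds $U$ strictly better. In this notation the axioms of
\cite{LM} read as follows.
\begin{itemize}
\item \emph{Axioms 1 and 2.} If $G_i(V)\subseteq G_i(U)$, then
$V\preccurlyeq_i U$. (Axiom~1 is the case in which at most one country changes
state.)
\item \emph{Axiom 3.} If $i$ survives under $U$ but not under $V$, then
$V\prec_i U$.
\end{itemize}

The comparisons listed in the axioms form a reflexive and transitive relation,
which we call the \emph{axiomatic order}. It is the partial order of \cite{LM};
see also \cite[Section~II]{LMLB}. In it, $U\prec_i V$ holds exactly when
$G_i(U)\subsetneq G_i(V)$, or when $i$ survives under $V$ but not under $U$.

A country may also be willing to trade one goal for another. Given weights
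$w_{ij}>0$, put $w_i(S)=\sum_{j\in S}w_{ij}$. By a \emph{weighted preference}
is meant a complete preference that obeys the axioms and ranks the matrices $U$
under which $i$ survives by the value of $w_i(G_i(U))$. The preference in
\cite{ZLM} is of this kind with unit weights. Additive utilities with general
weights appear in \cite{LMparadox}.

\section{Power Allocation Game}

\subsection{The Game and the Equilibrium Concept}

In the \emph{power allocation game} the countries choose their rows
simultaneously. A \emph{deviation} of country $i$ from $U$ is any strategy
matrix $V$ that agrees with $U$ outside row $i$. It is \emph{profitable} if
$U\prec_i V$. The matrix $U$ is a \emph{pure strategy Nash equilibrium} if no
country has a profitable deviation.

In \cite{LM} this condition is also written as $V\preccurlyeq_i U$ for every
deviation $V$ of $i$. For complete preferences the two forms agree, and we
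prove this form for weighted preferences. For the axiomatic order it has to be
read as ``$V$ is not strictly better than $U$'', since otherwise the theorem
fails with three countries (Example~2).

\subsection{Equilibrium Existence: Algorithm}

Give unit weights to every country that uses the axiomatic order. For
$i=1,\dots,n$ in turn, call a set $S$ \emph{available} to $i$ if
\[
S\subseteq\A_i\setminus(T_1\cup\dots\cup T_{i-1})
\quad\text{and}\quad \sum_{j\in S}p_j\le p_i ,
\]
and let $T_i$, the set of \emph{targets} of $i$, be an available set that
maximizes $w_i$. The empty set is available, so $T_i$ exists. Define the
strategy matrix $U$ by
\begin{equation}\label{eq:U}
u_{ij}=p_j\ \ (j\in T_i),\qquad u_{ii}=p_i-\sum_{j\in T_i}p_j ,
\end{equation}
with all other entries zero.

\begin{theorem}\label{thm}
Let the powers and relations be arbitrary, and let each country use either the
axiomatic order or a weighted preference. Then the power allocation game has a
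pure strategy Nash equilibrium. The matrix $U$ in \eqref{eq:U} is one, and
every country survives under it.
\end{theorem}

\subsection{Equilibrium Existence: Proof}

\noindent{\bf Proof of Theorem~\ref{thm}}:
Under $U$ nobody aids a friend, so $\sigma_j(U)=p_j$ for all $j$. The target
sets are disjoint, so $\tau_j(U)$ is $p_j$ if $j$ is a target and $0$
otherwise. Hence every country survives and every target is precarious.

Fix $i$. Let $K$ consist of $i$, its friends, and those of its adversaries that
are targets of other countries. By the above, $K$ and $T_i$ are disjoint
subsets of $G_i(U)$.

Let $V=[v_{kj}]$ be a deviation of $i$, and put $S=G_i(V)\setminus K$. Each
$j\in S$ is an adversary of $i$ that no other country targets, so
$\tau_j(V)=v_{ij}$. Row $i$ does not enter $\sigma_j$, so $\sigma_j(V)=p_j$.
Since $j$ is not safe under $V$, we get $p_j\le v_{ij}$. Summing gives
$\sum_{j\in S}p_j\le p_i$, so $S$ was available to $i$. Therefore
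\begin{equation}\label{eq:key}
\begin{split}
w_i(G_i(V))&\le w_i(K)+w_i(S)\\
&\le w_i(K)+w_i(T_i)\le w_i(G_i(U)).
\end{split}
\end{equation}

In the axiomatic order $V$ is not profitable, because $i$ already survives
under $U$ and \eqref{eq:key} excludes $G_i(U)\subsetneq G_i(V)$. For a weighted
preference we have $V\preccurlyeq_i U$, by \eqref{eq:key} if $i$ survives under
$V$ and by Axiom~3 if it does not. $\square$

\medskip
With unit weights, $T_i$ is found by taking the adversaries not yet targeted in
increasing order of power, for as long as $i$ can afford them. If the powers
are integers, so are the entries of $U$. Thus the proof also gives
\cite[Theorem~1]{ZLM}, including its assertions that no country is unsafe and
that no power passes between friends. Unlike the matrix constructed there, $U$
need not be symmetric.

\subsection{Equilibrium Existence: Scope}

The proof does not depend on the following examples. None of them has a friend
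relation. So $\sigma_j=p_j$ always, and no country can change its own state.

\medskip
\noindent{\it Example 1: The original recursion can fail.}
Let $n=3$, let the adversary pairs be $\{1,2\}$ and $\{1,3\}$, and let
$p=(1,2,1)$. The recursion of \cite{LM} visits the pairs in an arbitrary order,
and both members of a pair commit the smaller of their remaining powers.
Visiting $\{1,2\}$ first gives
\[
\begin{bmatrix}0&1&0\\1&1&0\\0&0&1\end{bmatrix}.
\]
Countries 2 and 3 are safe. By moving its unit from 2 to 3, country 1 enlarges
$G_1$ from $\{1\}$ to $\{1,3\}$. This is profitable in the axiomatic order and
in every weighted preference. The step that fails is the zero-reserve case in
the proof of \cite[Lemma~1]{LM}.

\medskip
\noindent{\it Example 2: Incomparable deviations are unavoidable.}
Take the same relations with $p=(1,1,1)$, and any strategy matrix $U$. At least
one $j\in\{2,3\}$ is safe. Let $V$ be the deviation in which country 1 spends
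its unit on $j$. Then $j\in G_1(V)\setminus G_1(U)$, and the state of country 1
is unchanged. So $V\preccurlyeq_1 U$ fails in the axiomatic order.

\medskip
\noindent{\it Example 3: Some complete preferences that obey the axioms admit
no equilibrium.}
This example was suggested by the connection game without a pure equilibrium in
\cite{ADTW}, and by the standard conflict between substitutes and complements
in markets for indivisible goods.

There are six countries $1,2,a,b,c,d$. The adversary pairs are those given by
$\A_1=\{a,b,c\}$ and $\A_2=\{a,b,d\}$. Country $c$ has power 1 and all others
have power 2. Call a country \emph{held} if it is not safe. Countries 1 and 2
rank matrices by their own survival first, and then by a score.
\begin{itemize}
\item Country 1 scores 0 if neither $a$ nor $b$ is held. Otherwise it scores 2
if $c$ is held and 1 if not.
\item Country 2 scores 2 if both $a$ and $b$ are held. Otherwise it scores 1 if
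$d$ is held and 0 if not.
\end{itemize}
Holding more adversaries never lowers a score, so these complete preferences
obey the axioms. The other countries may have any weighted preferences. Every
strategy matrix falls into one of three cases.
\begin{enumerate}
\item \emph{Neither $a$ nor $b$ is held.} Country 1 gains by spending
everything on $a$.
\item \emph{Exactly one is held, say $a$.} If $d$ is not held, country 2 gains
by spending everything on $d$. If $d$ is held, country 2 is spending everything
on $d$, so country 1 holds $a$ alone. Then country 2 gains by moving everything
to $b$.
\item \emph{Both are held.} This takes all the power of countries 1 and 2, so
$c$ is not held. Country 1 spends at most 1 on one of $a$ and $b$. It gains by
keeping that allocation and moving the rest to $c$.
\end{enumerate}
Hence this game has no pure strategy Nash equilibrium.

\section{Conclusion}

A single round of choosing targets yields an equilibrium of the power
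allocation game on every network, under the axiomatic order and under weighted
preferences. Example~3 shows that complete preferences need some restriction
beyond the axioms. Which non-additive preferences still guarantee an
equilibrium is left open.

\end{document}
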